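# Lower bounds for finding sparse additive decompositions after a basis transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables may split into low-dimensional summands only after an orthogonal change of basis. Ba, Melnyk, Wald and Steidl search for such a basis by minimizing the number of edges in the joint sparsity graph of the Hessians. They use a relaxed loss, a grid on $SO(d)$ and Riemannian gradient descent. We show how far the worst-case guarantees of this approach can be improved. Edge minimization is complete for the existential theory of the reals, and under the exponential time hypothesis its complexity is $2^{\Theta(d^2)}$. The same time bound holds for minimizing the relaxed loss to inverse polynomial accuracy. Under this hypothesis, edge minimization in time $2^{d^{2-\delta}}$ is impossible even for polynomials that are sums of $19d$ bivariate terms. Unconditionally, we construct matrices, with a bipartite sparsest graph of about $d^2/4$ edges, for which the relaxation is exact but the loss is flat of order $2^{\Omega(d^2)}$ at its minimizers. This order is optimal up to the constant in the exponent, and it excludes a locally uniform linear rate of convergence.

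## 1 Introduction

Many methods for high-dimensional approximation and integration rely on a representation
$$f(x)=\sum_{\mathbf u}f_{\mathbf u}(x_{\mathbf u})$$
with small sets $\mathbf u\subseteq[d]=\{1,\dots,d\}$. In the ANOVA and anchored decompositions of a smooth function, these sets are cliques of the graph that joins $i$ and $j$ whenever $\partial_{i,j}f\ne0$. This graph depends on the basis. Ba, Melnyk, Wald and Steidl [2] therefore ask for a matrix $U\in O(d)$ such that the graph of $f(U\cdot)$ has the fewest edges.

Their method removes inactive variables, block diagonalizes the Hessians, and minimizes a smooth relaxation $\ell_\varepsilon$ of the edge count on each block. They prove that gradient descent reaches a global minimizer from a sufficiently low level set, and that a sufficiently fine grid meets this set. The size of the grid is exponential in $d^2$. The level is not quantified, and local linear convergence is left open.

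In this paper, we show that these limitations belong to the problem itself. We encode a sparse system of $n$ quadratic equations in an instance of dimension only $O(\sqrt n)$. This has the following consequences.

- Edge minimization is $\exists\mathbb R$-complete. Under the exponential time hypothesis (ETH), neither the minimal edge count nor the minimum of $\ell_\varepsilon$, to inverse polynomial accuracy, can be found in time $2^{o(d^2)}$. Time $2^{O(d^2)}$ suffices for both.
- The worst growth exponent of $\ell_\varepsilon$ at its minimizers is $2^{\Theta(d^2)}$. Hence, for general data, gradient descent has no linear rate that is uniform near the minimizers.
- The level in the convergence theorem of [2], and the threshold that separates true from apparent zeros, can be as small as $2^{-2^{\Omega(d^2)}}$ for polynomially bounded integer data.

The graphs in these examples are bipartite but have about $d^2/4$ edges. There are only $2^{O(d\log d)}$ graphs with $O(d)$ edges, so one might expect such instances to be much easier. A second construction shows that, under ETH, they still cannot be solved in time $2^{d^{2-\delta}}$ for any $\delta>0$. All our bounds are asymptotic worst-case statements and do not concern the small blocks in the experiments of [2].

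NP-hardness is known for matrix sparsification [7], dictionary learning [19], quadratic optimization over the orthogonal group [13] and maximal isotropic subspaces [4]. These are the closest results we know of. They concern other objectives, and [2] appeals only to the general hardness of $0$-"norm" minimization.

Several of our tools are borrowed. Encoding equations in geometric configurations goes back to Mnëv [14]; see Reineke [15] for configurations of subspaces. Grouping variables to obtain tight ETH bounds is used in [6, 11]. Repeated squaring is the classical source of large Łojasiewicz exponents [10]. The second construction extracts many scalar products from one matrix product, as Strassen did [18], using the sets of Behrend [3] in the manner of Ruzsa and Szemerédi [17].

**Outline of the paper.** Section 2 fixes the problems. Section 3 contains the main construction, and Section 4 draws the conclusions for minimization over $SO(d)$. Section 5 treats graphs with linearly many edges. Two technical proofs are deferred to the appendix.

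## 2 Edge minimization and quadratic systems

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** Let $H_1,\dots,H_N$ be arbitrary real symmetric $d\times d$ matrices and $U=(u_1,\dots,u_d)\in O(d)$. The *graph of $U$* joins $i\neq j$ if $u_i^TH_\mu u_j\ne0$ for some $\mu$. Its number of edges is $E(U)$, and $E^*=\min_U E(U)$. The *relaxed loss* is
$$\ell_\varepsilon(U)=\sum_{i\ne j}\Big(\frac1N\sum_{\mu=1}^N(u_i^TH_\mu u_j)^2+\varepsilon\Big)^{1/2},\qquad\varepsilon>0 .$$
Its minimum is $\ell^*$, and $\mathcal M$ is the set of its minimizers in $SO(d)$.

This is the loss analyzed in [2, Section 4]. Neither objective depends on the signs of the columns, so the minima over $O(d)$ and $SO(d)$ agree. For a polynomial $f$, given by its monomials, we take as $H_\mu$ the coefficient matrices of $\nabla^2f$. The graph of $U$ is then the graph of $f(U\cdot)$.

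**Definition 2.2.** A *standard system* of size $n\ge2$ consists of at most $n$ equations
$$p_\kappa(x)=\gamma_\kappa+\sum_{s=1}^{\nu}(\alpha_{\kappa s}x_s+\beta_{\kappa s}x_s^2)=0$$
in $\nu\le n$ unknowns, with integer coefficients of modulus at most $5$. Each equation contains at most five unknowns, each unknown occurs in at most five equations, and all real solutions lie in $[-5,5]^\nu$. We put $\operatorname{res}(x)=\max_\kappa|p_\kappa(x)|$.

We write $O^*(\eta)$ for a quantity of norm at most $n^C\eta$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. ETH implies that 3-SAT cannot be decided in time $2^{o(n)}$, where $n$ counts variables and clauses [8].

**Lemma 2.3.** Solvability of standard systems is $\exists\mathbb R$-hard. Under ETH, solvable systems cannot be distinguished in time $2^{o(n)}$ from systems with $\operatorname{res}\ge1/(100n)$ everywhere.

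*Proof.* An unknown with many occurrences can always be replaced by a chain of equal copies.

By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all unknowns in $[\frac12,2]$. We express the range by $w^2+2x^2-5x+2=0$, and $xy=1$ by $w=x+y$, $w^2-x^2-y^2=2$, with a new $w$ each time.

For a 3-SAT formula, impose $x^2=x$ on each variable. For each clause with literals $l_i\in\{x,1-x\}$, impose $l_1+l_2+l_3=1+b+b'$ with new Boolean unknowns $b,b'$. If $\operatorname{res}(x)<1/(100n)$, every unknown is within $0.03$ of $\{0,1\}$, and rounding gives a solution. ∎

## 3 Basis transforms that encode a quadratic system

**Theorem 3.1.** Given a standard system of size $n$, let $a=600\lceil\sqrt n\rceil+4$ and $d=2a$. One can compute in polynomial time symmetric matrices $H_1,\dots,H_N\in\mathbb Z^{d\times d}$ without a nontrivial common invariant subspace, an integer $T\ge1$ and a polynomial map $\pi:\mathbb R^{d\times d}\to\mathbb R^\nu$ with the following properties. The numbers $N$, $T$ and all matrix entries are $O^*(1)$. For every $\varepsilon\in(0,1]$, with
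$$m=a(a-1),\qquad \ell_0=2a^2\sqrt\varepsilon+2m\sqrt{NT+\varepsilon},$$
we have:

i) Every $W\in O(d)$ satisfies $E(W)\ge m$ and $\ell_\varepsilon(W)\ge\ell_0$. Equality in either relation implies equality in the other, and the graph of $W$ is then bipartite.

ii) Every $W\in O(d)$ satisfies $\operatorname{res}(\pi(W))=O^*\big((\ell_\varepsilon(W)-\ell_0)^{1/4}\big)$.

iii) For every $x\in[-5,5]^\nu$ there is $W\in SO(d)$ with $\pi(W)=x$ and $\ell_\varepsilon(W)-\ell_0=O^*(\operatorname{res}(x))$. Outside a graph with $m$ edges, the off-diagonal entries of all $W^TH_\mu W$ are $O^*(\operatorname{res}(x))$.

In particular, the system is solvable if and only if $E^*=m$. In that case the relaxation is *exact*: the minimizers of $\ell_\varepsilon$ are precisely those of $E$.

The proof starts from a simpler problem, which asks for an orthonormal basis on which given quadratic forms vanish.

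**Proposition 3.2.** With $a$ as above, one can compute in polynomial time traceless symmetric matrices $G_1,\dots,G_L\in\mathbb Z^{a\times a}$ and a homogeneous quartic map $\psi:\mathbb R^a\to\mathbb R^\nu$, where $L$ and all coefficients are $O^*(1)$, such that the following holds. Put
$$g(u)=(u^TG_lu)_{l\in[L]},\qquad \eta(U)=\max_i|g(u_i)|,\qquad \Psi(U)=\sum_i\psi(u_i).$$

i) For every $x\in[-5,5]^\nu$ there is $U\in O(a)$ with $\Psi(U)=x$ and $\eta(U)=O^*(\operatorname{res}(x))$.

ii) Every $U\in O(a)$ satisfies $\operatorname{res}(\Psi(U))=O^*(\eta(U)^{1/2})$.

We prove this in Appendix A. The next three subsections derive Theorem 3.1 from it.

### 3.1 The matrices

For $u,v\in\mathbb R^a$, let $\omega=(u_iv_j-u_jv_i)_{i<j}$, and let $G^{(2)}$ be the matrix of $2\times2$ minors of a symmetric matrix $G$. The Cauchy–Binet formula gives
$$\omega^TG^{(2)}\omega=(u^TGu)(v^TGv)-(u^TGv)^2 .$$
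Choose a square number $T=O^*(1)$ with $T\ge\sum_l\|G_l\|^2$ such that $TI+\sum_lG_l^{(2)}$ is strictly diagonally dominant with positive diagonal. This integer matrix is a sum of $O^*(1)$ matrices $bb^T$, where $b=e_\alpha$ or $b=e_\alpha\pm e_\beta$, and every $e_\alpha$ occurs. Each $b$ defines a skew-symmetric integer matrix $B$ by $u^TBv=b^T\omega$.

Let $B_1,\dots,B_{N-1}$ list these matrices together with $G_1,\dots,G_L$. Their span contains all skew-symmetric matrices, and
$$\frac1T\sum_{\mu<N}(u^TB_\mu v)^2=v^TM_uv,\qquad M_u:=|u|^2I-uu^T+\frac1T\sum_lg_l(u)G_l .$$
This expression is symmetric in $u$ and $v$. Since the $G_l$ are traceless and $\|\sum_lg_l(u)G_l\|^2\le T|g(u)|^2$, we have
$$\operatorname{tr}M_u=(a-1)|u|^2,\qquad \|M_u\|^2\le(a-1)|u|^4-\frac{|g(u)|^2}T. \tag{1}$$

With $J=\operatorname{diag}(I_a,-I_a)$, set
$$H_\mu=N\begin{pmatrix}0&B_\mu\\B_\mu^T&0\end{pmatrix}\quad(\mu<N),\qquad H_N=N\sqrt T\,a^2J .$$
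For a matrix $W$ with columns $w_i=(u_i,v_i)$, define $\pi(W)=\sum_i\psi(u_i)$.

A common invariant subspace is invariant under $J$, so it has the form $X_1\times X_2$. If one factor contains $u\neq0$, the other contains $u^\perp$. Applying this repeatedly shows that a nonzero invariant subspace is $\mathbb R^d$.

For a unit vector $w=(u,v)$, let
$$M(w)=\frac1T\sum_{\mu<N}\binom{B_\mu v}{B_\mu^Tu}\binom{B_\mu v}{B_\mu^Tu}^{T}.$$
This matrix is positive semidefinite, with diagonal blocks $M_v,M_u$ and trace $a-1$. Put
$$Q_{ij}=w_j^TM(w_i)w_j,\qquad t_{ij}=(w_i^TJw_j)^2,\qquad \varphi(t)=\sqrt{t+\varepsilon/(NT)} .$$
Then
$$\ell_\varepsilon(W)=\sqrt{NT}\sum_{i\ne j}\varphi(Q_{ij}+a^4t_{ij}), \tag{2}$$
and $\{i,j\}$ is an edge exactly if $Q_{ij}+t_{ij}>0$.

### 3.2 The edge count

**Lemma 3.3.** We have $E(W)\ge m$. If equality holds, the graph is bipartite and $\ell_\varepsilon(W)=\ell_0$.

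*Proof.* Let $w=(u,v)$ be a column. Every $H_\mu w$ lies in the span of $w$ and its neighbors. This span therefore contains
$$Y_w=\{(Bv,-Bu):B^T=-B\}.$$
If $u,v$ are linearly independent, then $\dim Y_w=2a-3$, so $w$ has degree at least $2a-4>a-1$.

Otherwise $w=(\alpha u_0,\beta u_0)$ with $|u_0|=1$, and $Y_w=\{(\beta y,-\alpha y):y\perp u_0\}$. This space has dimension $a-1$ and is orthogonal to $w$. Hence it lies in the span of the neighbors, and the degree is at least $a-1$. Summing the degrees gives $E(W)\ge m$.

If $E(W)=m$, every column is of the second kind and its neighbors span exactly $Y_w$. The vector $Jw$ lies in $\mathbb Rw+Y_w$ and is orthogonal to $Y_w$, so $\alpha\beta=0$. Say $w=(u,0)$. Then all neighbors have the form $(0,y)$, so the graph is bipartite. Moreover, $(0,G_lu)\in Y_w$ gives $g(u)=0$. Thus $M(w)$ is the orthogonal projection onto $Y_w$. It follows that $Q_{ij}$ equals $1$ on edges and $0$ on other pairs, and $t_{ij}=0$ for $i\neq j$. Now (2) yields $\ell_\varepsilon(W)=\ell_0$. ∎

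### 3.3 The relaxed loss

**Lemma 3.4.** Every $W\in O(d)$ satisfies
$$\ell_\varepsilon(W)\ge\ell_0+\sum_{i=1}^d\Big(|u_i|^2|v_i|^2+\frac{|g(u_i)|^2+|g(v_i)|^2}{20T}\Big).$$
If $\ell_\varepsilon(W)=\ell_0$, then $E(W)=m$.

*Proof.* Let $\varphi(0)+b_1t-b_2t^2$ be the Hermite interpolant of $\varphi$ at the nodes $0,1,1$. Then
$$b_2=\frac{(\varphi(1)-\varphi(0))^2}{2\varphi(1)}\in\Big[\frac1{20},\frac12\Big],\qquad b_1=b_2+\varphi(1)-\varphi(0)\in\Big(0,\frac32\Big].$$
Since $\varphi'''>0$, the remainder formula gives
$$\varphi(t)\ge\varphi(0)+b_1t-b_2t^2\qquad(t\ge0), \tag{3}$$
with equality only for $t\in\{0,1\}$.

Fix a column $w_i=(u,v)$, and put $\sigma=|u|^2|v|^2$ and $\Gamma=|g(u)|^2+|g(v)|^2$. We have $Q_{ii}=4v^TM_uv\le4a\sigma$. By positive semidefiniteness, each off-diagonal block of $M(w_i)$ has squared norm at most $\operatorname{tr}M_u\operatorname{tr}M_v\le a^2\sigma$. Together with (1), this gives
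$$\sum_{j\ne i}Q_{ij}\ge a-1-4a\sigma,\qquad \sum_{j\ne i}Q_{ij}^2\le\|M(w_i)\|^2\le a-1-\frac\Gamma T+2a^2\sigma .$$
Further, $\sum_{j\ne i}t_{ij}=1-(|u|^2-|v|^2)^2=4\sigma$. Since $\varphi$ is concave, $t_{ij}\le1$ and $Q_{ij}\le a-1$,
$$\varphi(Q_{ij}+a^4t_{ij})\ge\varphi(Q_{ij})+t_{ij}(a^2-\sqrt a).$$
Summing over $j$ and using (3), we obtain
$$\sum_{j\ne i}\varphi(Q_{ij}+a^4t_{ij})\ge a\varphi(0)+(a-1)\varphi(1)+\frac{\Gamma}{20T}+(3a^2-6a-4\sqrt a)\,\sigma .$$
The coefficient of $\sigma$ exceeds $1$. Summation over $i$ in (2) proves the inequality.

If $\ell_\varepsilon(W)=\ell_0$, then $\sigma=0$ for every column, so $t_{ij}=0$ for $i\ne j$ and $Q_{ii}=0$. Equality in (3) forces $Q_{ij}\in\{0,1\}$. As $\sum_jQ_{ij}=a-1$, every vertex has degree $a-1$. ∎

*Proof of Theorem 3.1.* Part i) follows from the two lemmas.

ii) Let $\eta=(\ell_\varepsilon(W)-\ell_0)^{1/2}$. Since $\operatorname{res}(\pi(W))=O^*(1)$, we may assume that $\eta$ is below any fixed negative power of $n$. By Lemma 3.4, all $g(u_i)$ are $O^*(\eta)$, and in each column one of $u_i,v_i$ is $O^*(\eta)$. As $\sum_i|u_i|^2=a$, exactly $a$ columns have small $v_i$. Their parts $u_i$ form a matrix within $O^*(\eta)$ of some $U\in O(a)$, by the polar decomposition. Hence $\eta(U)=O^*(\eta)$ and $\pi(W)=\Psi(U)+O^*(\eta)$. Proposition 3.2 ii) gives the claim.

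iii) Take $U$ from Proposition 3.2 i) and $W=\operatorname{diag}(U,U)$. Then $\pi(W)=x$. Consider the graph with edges $\{i,a+j\}$, where $i,j\in[a]$ and $i\ne j$. Every off-diagonal entry outside this graph is $0$ or $Ng_l(u_i)$. Moreover,
$$Q_{i,a+j}=1-\delta_{ij}+\langle g(u_i),g(u_j)\rangle/T .$$
The bound on the loss follows from (2) and $|\varphi(s)-\varphi(t)|\le|s-t|^{1/2}$. ∎

**Remark 3.5.** One extra variable turns the edge problem for any list of matrices into that for a polynomial. Let
$$f(w,t)=\sum_{\mu}t^\mu w^TH_\mu w+\sum_{i}t^{N+1+i}w_i+t^{N+d+3}.$$
Its Hessians span the same space as the matrices $\operatorname{diag}(H_\mu,0)$ together with all symmetric matrices supported in the last row and column. A column with nonzero $t$-component is therefore adjacent to all other columns. So the minimal edge count of $f$ is $E^*+d$.

## 4 Consequences for the minimization over $SO(d)$

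We call data *small* if the $H_\mu$ are integer matrices and both $N$ and all entries are bounded by $d^C$. Theorem 3.1 produces small data with $n\ge cd^2$.

### 4.1 Computational complexity

**Theorem 4.1.** Fix a rational $\varepsilon\in(0,1]$.

i) Deciding whether $E^*\le m$, for given integer matrices and $m$, is $\exists\mathbb R$-complete.

ii) For small data, $E^*$ can be computed, and $\ell^*$ can be approximated to any inverse polynomial accuracy, in time $2^{O(d^2)}$.

iii) Under ETH, no algorithm computes $E^*$ for small data in time $2^{o(d^2)}$. The same holds for approximating $\ell^*$ within $d^{-C_0}$, where $C_0$ is a suitable constant.

*Proof.* For each of the at most $2^{d^2}$ graphs $\mathcal G$ on $[d]$, put
$$F_{\mathcal G}(U)=\sum_{i<j,\ \{i,j\}\notin\mathcal G}\ \sum_\mu(u_i^TH_\mu u_j)^2 .$$
Some orthogonal matrix has its graph contained in $\mathcal G$ exactly if $\|U^TU-I\|^2+F_{\mathcal G}(U)$ has a real zero. Guessing $\mathcal G$ shows membership in $\exists\mathbb R$.

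By Renegar [16], the existence of a real zero of an integer polynomial of degree $D\geq 2$ in $k$ variables can be decided in time $D^{O(k)}$ times a polynomial in the bit length. This gives ii) for $E^*$. For the loss, $\ell^*\le\lambda$ holds exactly if the equations
$$U^TU=I,\qquad s_{ij}^4=\frac1N\sum_\mu(u_i^TH_\mu u_j)^2+\varepsilon,\qquad \sum_{i\ne j}s_{ij}^2+s^2=\lambda$$
are solvable. We combine them into one sum of squares and bisect in $\lambda$.

The lower bounds follow from Lemma 2.3 and Theorem 3.1. For the loss, note that $\operatorname{res}\ge1/(100n)$ implies $\ell^*\ge\ell_0+d^{-C}$ by Theorem 3.1 ii). ∎

For small data, $\ell_\varepsilon$ has a polynomially bounded Lipschitz constant. The grid of [2, Proposition C.2] thus attains inverse polynomial accuracy with $2^{O(d^2\log d)}$ points. Under ETH, no method improves this exponent by more than a factor $O(\log d)$.

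### 4.2 Convergence analysis

**Theorem 4.2.**

i) For all data and all $\varepsilon>0$, there is $c_0>0$ such that
$$\ell_\varepsilon(U)-\ell^*\ge c_0\operatorname{dist}(U,\mathcal M)^{\theta_0}\quad\text{on }SO(d),\qquad\theta_0=21^{2d^2}.$$

ii) For infinitely many $d$ there are small data and $\theta\ge \max\{4,2^{cd^2}\}$ with the following property. For every $\varepsilon\in(0,1]$, the relaxation is exact, and there are $c_1,c_2>0$ and $W_t\in SO(d)$, $0<t\le1$, with
$$\operatorname{dist}(W_t,\mathcal M)\ge c_1t,\qquad \ell_\varepsilon(W_t)-\ell^*\le c_2t^\theta .$$

*Proof.* i) Kurdyka and Spodzieja [12] proved that a polynomial map $F$ of degree at most $D$ on $\mathbb R^k$ satisfies
$$|F(z)|\ge c_0\operatorname{dist}(z,F^{-1}(0))^{D(6D-3)^{k-1}}$$
near each of its zeros, for some $c_0>0$. We apply this with $D=4$ and $k\le2d^2$ to
$$F(U,s)=\Big(U^TU-I,\ \big(s_{ij}^2-\tfrac1N\textstyle\sum_\mu(u_i^TH_\mu u_j)^2-\varepsilon\big)_{i\ne j},\ \sum_{i\ne j}s_{ij}-\ell^*\Big).$$
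If $s(U)$ lists the summands of $\ell_\varepsilon(U)$, then $|F(U,s(U))|=\ell_\varepsilon(U)-\ell^*$ on $SO(d)$. Let $U_0\in\mathcal M$. Every zero $(U,s)$ near $(U_0,s(U_0))$ has $s>0$ and $\det U=1$, and hence $U\in\mathcal M$. This proves the claim near $U_0$, and compactness extends it to $SO(d)$.

ii) Apply Theorem 3.1 to the system $x_{s+1}=x_s^2$ for $s<n$, $x_n^2=0$. Its only solution is $0$. So the relaxation is exact, $\ell^*=\ell_0$, and $\pi$ vanishes on $\mathcal M$. The point $(t,t^2,t^4,\dots)$ has residual $t^\theta$ with $\theta=2^n$. Let $W_t$ be the corresponding matrix from Theorem 3.1 iii). The distance bound holds because $\pi$ is Lipschitz on $SO(d)$ and $\pi(W_t)_1=t$. ∎

Consider sequences in $SO(d)$ that satisfy, for a fixed $\rho>0$,
$$\ell_\varepsilon(U^{(r)})-\ell_\varepsilon(U^{(r+1)})\ge\rho\,\|U^{(r+1)}-U^{(r)}\|^2 . \tag{4}$$
Riemannian gradient descent with a small constant step size is of this kind. Indeed, its decrease is at least a constant multiple of $\|\operatorname{grad}\ell_\varepsilon\|^2$ by [2, Theorem 4.2], and the retraction is Lipschitz on bounded sets.

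**Corollary 4.3.** Take the data of Theorem 4.2 ii), $\varepsilon\in(0,1]$, $\rho>0$ and any neighborhood of $\mathcal M$. There is $c_3>0$ such that, for every large $r$, the neighborhood contains a starting point from which all sequences with (4) satisfy
$$\operatorname{dist}(U^{(r)},\mathcal M)\ge c_3\,r^{-1/(\theta-2)} .$$

*Proof.* Start at $W_t$. By (4) and the Cauchy–Schwarz inequality, $\|U^{(r)}-W_t\|^2\le rc_2t^\theta/\rho$. Choose $t$ such that the right-hand side equals $(c_1t/2)^2$. Then $t$ is a constant multiple of $r^{-1/(\theta-2)}$, and $\operatorname{dist}(U^{(r)},\mathcal M)\ge c_1t/2$. By compactness, $W_t$ lies in the neighborhood for small $t$. ∎

The starting point depends on $r$, so this bounds the worst-case rate. For general data, [2, Theorem 4.3] therefore cannot be strengthened to a linear rate with constants that are uniform near $\mathcal M$.

### 4.3 Level sets and thresholds

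By [2, Theorem 4.3], there is $q^*>0$ such that all critical points with loss at most $\ell^*+q^*$ are global minimizers. In the experiments of [2], entries below a threshold are counted as zeros. Both numbers may have to be doubly exponentially small.

**Theorem 4.4.** For each of the following statements, there are small data in infinitely many dimensions $d$ for which it holds.

i) For every $\varepsilon\in(0,1]$, the relaxation is exact, but $\ell_\varepsilon$ has a non-global local minimizer with value at most $\ell^*+2^{-2^{cd^2}}$.

ii) There is $W\in SO(d)$ whose graph has fewer than $E^*$ edges once entries of modulus below $2^{-2^{cd^2}}$ are treated as zeros.

*Proof.* i) With $k=n-3$, take the system
$$2x_1=1,\qquad x_{s+1}=x_s^2\ \ (s<k),\qquad b^2=b,\qquad w=b+x_k,\qquad w^2=b^2+x_k^2 .$$
Its only solution has $b=0$ and $x_k=2^{-2^{k-1}}$. Taking $b=1$ and $w=1+x_k$ instead gives residual $2x_k$. Let $W$ be the corresponding matrix from Theorem 3.1 iii), and let $\mathcal K$ be its connected component in $\{\ell_\varepsilon\le\ell_\varepsilon(W)\}\subset SO(d)$.

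For large $n$, Theorem 3.1 ii) gives $\operatorname{res}\circ\,\pi<\frac14$ on $\mathcal K$. So the $b$-coordinate of $\pi$ never equals $\frac12$ there, and $\mathcal K$ misses $\mathcal M$. The level set is compact and semialgebraic, so it has finitely many components. A minimizer on $\mathcal K$ is therefore a local minimizer on $SO(d)$.

ii) The system $2x_1=1$, $x_{s+1}=x_s^2$ for $s<n-1$, $x_{n-1}^2=0$ is unsolvable, so $E^*>m$. It has a point with residual $2^{-2^{n-1}}$, to which Theorem 3.1 iii) applies. ∎

The order in ii) is optimal. By [9], a nonzero minimum of an integer quartic in $k$ variables on a compact set defined by integer quadratic equations has modulus at least $2^{-2^{O(k)}}$, provided the coefficients and the number of equations are polynomially bounded. Applied to $F_{\mathcal G}$ on $O(d)$, this shows that a threshold $2^{-2^{O(d^2)}}$ never undercounts $E^*$ for small data.

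## 5 Sums of linearly many bivariate functions

We now consider integer polynomials of the form
$$f(x,y)=\sum_{i=1}^{d-19}\sum_{j=1}^{19}x_i\,f_{ij}(y_j). \tag{5}$$
Their graphs have fewer than $19d$ edges already in the given basis.

**Theorem 5.1.** For polynomials of the form (5), the following holds.

i) Deciding whether $E^*\le m$ is $\exists\mathbb R$-complete.

ii) Under ETH, there is no $\delta>0$ for which this can be decided in time $2^{d^{2-\delta}}$ times a polynomial in the input length.

iii) For infinitely many $d$ there is such a polynomial for which the entries of every edge-minimizing matrix generate a field of degree at least $2^{d^{2-o(1)}}$ over $\mathbb Q$.

A subspace $S$ is *isotropic* for a matrix $Q$ if $z^TQz'=0$ for all $z,z'\in S$. The following proposition is proved in Appendix B.

**Proposition 5.2.** From a standard system of size $n$ one can compute in polynomial time a number $q\le\sqrt n\,2^{O(\sqrt{\log n})}$ and matrices $Q_1,\dots,Q_9\in\mathbb Z^{7q\times7q}$ with the following properties. Every common isotropic subspace has dimension at most $q$, and dimension $q$ occurs if and only if the system is solvable. If a common isotropic subspace of dimension $q$ is defined over a subfield of $\mathbb R$, the system has a solution in that field.

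*Proof of Theorem 5.1.* Let $p=7q$ and $A=118p$. We define nineteen injective linear maps
$$J_0,\dots,J_9,\ J_1',\dots,J_9':\ \mathbb R^p\to\mathbb R^A$$
such that, for $0\le i\le9$ and $1\le l\le9$,
$$\langle J_0z,J_lz'\rangle=z^TQ_lz',\qquad\langle J_iz,J_l'z'\rangle=z^Tz', \tag{6}$$
while all other pairs of distinct maps have orthogonal images. To this end, split $\mathbb R^A$ into $118$ blocks of size $p$. Each map copies its argument into a private block. Each of the $99$ pairs in (6) shares one further block, into which the first map writes $z$ and the second writes $Q_lz'$ or $z'$. The private blocks ensure that the images $L_1,\dots,L_{19}$ intersect pairwise in $\{0\}$.

Choose an integer basis $(v_{js})_s$ of $L_j^\perp$, and set
$$f(x,y)=\sum_{j=1}^{19}\sum_{s=1}^{A-p}y_j^{s+1}\langle v_{js},x\rangle,\qquad d=A+19,\qquad m=19A-9p-q .$$
If $e_j$ denotes the direction of $y_j$, the span of the Hessians contains $e_jv^T+ve_j^T$ for all $v\in L_j^\perp$. We show that $E^*\le m$ if and only if the system is solvable.

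Suppose that $S$ is a common isotropic subspace of dimension $q$. By (6), the spaces $J_iS$ and $J'_lS^\perp$ are mutually orthogonal. Their total dimension is $10q+9(p-q)=9p+q$. Choose orthonormal bases in them, complete these to an orthonormal basis of $\mathbb R^A$, and keep the $e_j$. The only edges join an $e_j$ to a basis vector outside $L_j$. So there are at most $m$ edges.

Conversely, let $E(U)\le m$. If a column $w$ has $e_j^Tw\ne0$, then $v\mapsto(e_jv^T+ve_j^T)w$ is injective on $L_j^\perp$. Hence $w$ has degree at least $A-p-1$. Twenty columns with nonzero $y$-part would give at least
$$20(A-p-1)-190>19A$$
edges. Thus exactly nineteen columns have nonzero $y$-part. They span the $y$-space, and the other columns form an orthonormal basis of $\mathbb R^A$.

Expanding the determinant, we can number the nineteen columns so that $e_j^Tw_j\ne0$. Then $w_j$ is adjacent to every column in $\mathbb R^A\setminus L_j$. Consequently, at least $9p+q$ columns lie in $\bigcup_jL_j$.

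Let $S_i$ be spanned by the $J_i$-preimages of the columns in the image of $J_i$. Put $\sigma=\dim\sum_{i=0}^9S_i$ and $S=\bigcap_{i=0}^9S_i$. By (6), $S$ is isotropic for all $Q_l$, and the image of each $J'_l$ contains at most $p-\sigma$ columns. Therefore
$$9p+q\le\sum_{i=0}^9\dim S_i+9(p-\sigma)=9p+\sigma-\sum_{i=0}^9(\sigma-\dim S_i)\le9p+\dim S .$$
So $\dim S=q$, and the system has a solution in the field generated by the entries of $U$.

Since $d\le n^{1/2+o(1)}$, Lemma 2.3 gives ii) and the hardness in i). Membership in $\exists\mathbb R$ follows from Theorem 4.1. For iii), use the system $x_1^2=2$, $x_{s+1}^2=x_s$ for $s<n$. In each of its solutions, $x_n$ has degree $2^n$ over $\mathbb Q$. ∎

**Remark 5.3.** Theorem 5.1 concerns the edge count and not the relaxed loss. Its graphs have nineteen vertices of large degree, so it says nothing about graphs of bounded degree. We do not know whether the loss of $d^{o(1)}$ in the exponent can be avoided.

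## Appendix A. Proof of Proposition 3.2

The idea is to store a group of unknowns in one basis vector and to check a group of equations in another. Orthogonality passes one number between each such pair of vectors.

**Grouping.** Let $k=25\lceil\sqrt n\rceil$. Distribute the unknowns into $k$ groups, some of them empty, of size at most $\lceil\sqrt n\rceil$. Let $I(\kappa)$ be the set of groups met by equation $\kappa$. Each equation shares a group with fewer than $k$ others. So we can greedily assign colors in $[k]$ such that equations sharing a group have different colors.

Let $x^{(i)}\in\mathbb R^k$ list the unknowns of group $i$, padded with zeros. At most one equation of color $j$ meets group $i$. Write the part of this equation that belongs to the group as
$$y_{ij}(x)=\lambda_{ij}\big(x^{(i)},(x^{(i)})^2\big),$$
where $\lambda_{ij}$ is a linear form and the square is componentwise. If there is no such equation, put $\lambda_{ij}=0$. For $\kappa$ of color $j$, we then have
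$$p_\kappa(x)=\gamma_\kappa+\sum_{i\in I(\kappa)}y_{ij}(x).$$

**The quadratic forms.** Let $K=6k+1$ and $R=1000k$. Write vectors of $\mathbb R^K$ as
$$z=(h,r,c,\xi,\zeta,\sigma,\tau)\in\mathbb R\times(\mathbb R^k)^6 .$$
For $i,j\in[k]$, we introduce the following sets of linear conditions:

- $(\mathrm L_i)$: $r=he_i$, $\tau=0$, and $c_j=\lambda_{ij}(\xi,\zeta)$ for all $j$.
- $(\mathrm L_{k+j})$: $c=he_j$, $\xi=\zeta=\sigma=0$, and $\gamma_\kappa h=\sum_{i\in I(\kappa)}(r_i+h)$ for all $\kappa$ of color $j$.

We have $a=4K$. Write $u=(m,z,z')\in\mathbb R^{2K}\times\mathbb R^K\times\mathbb R^K$. The $g_l$ are the following forms, doubled so that their matrices are integer:

1. $m_im_j$ for $i\ne j$, and $|m|^2-|z|^2-|z'|^2$.
2. $\xi_s\xi_s'-h\zeta_s'$ for $s\in[k]$, and $\langle z,z'\rangle-R^2hh'$.
3. For $i\le2k$, the products of $m_i$ with each coordinate of $z-z'$ and with each linear form in $z$ that defines $(\mathrm L_i)$.

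All these forms are traceless. For the unknown at position $s$ of group $i$, let the corresponding component of $\psi$ be $4R^2m_i^2h\xi_s$.

**Proof of i).** For $x\in[-5,5]^\nu$ we have $|y_{ij}|\le750$. Set
$$z_i=\tfrac1R\big(1,\ e_i,\ (y_{ij})_j,\ x^{(i)},\ (x^{(i)})^2,\ \sigma_i,\ 0\big),$$
$$z_{k+j}=\tfrac1R\big(1,\ (-1-y_{ij})_i,\ e_j,\ 0,\ 0,\ 0,\ \tau_j\big).$$
Then $z_i\perp z_{k+j}$. Before scaling by $1/R$ and without the $\sigma_i$, the first $k$ vectors have a Gram matrix $\Gamma$ of trace less than $R^2$. Taking the columns of $(R^2I-\Gamma)^{1/2}$ as $\sigma_i$ makes $z_1,\dots,z_k$ orthonormal. Choose the $\tau_j$ in the same way, and complete to an orthonormal basis $z_1,\dots,z_K$.

Let $t_i=(z_i,z_i)/\sqrt2$ for $i\le2k$. Complete these vectors to an orthonormal basis $t_1,\dots,t_{2K}$ of $\mathbb R^{2K}$ by
$$(z_i,-z_i)/\sqrt2\quad(i\le2k),\qquad (z_i,0),\ (0,z_i)\quad(i>2k).$$
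Let $U$ have the columns $(e_i,\pm t_i)/\sqrt2$. All forms vanish on these columns, except those coming from the last condition in $(\mathrm L_{k+j})$. These have modulus at most $|p_\kappa(x)|$. The two columns with $m_i\ne0$ each contribute half of $x^{(i)}$ to $\Psi(U)$. Hence $\Psi(U)=x$.

**Proof of ii).** Let $\eta=\eta(U)$. As $\operatorname{res}(\Psi(U))=O^*(1)$, we may assume that $\eta$ is below any fixed negative power of $n$. We write $\approx$ for equality up to $O^*(\eta)$.

By the forms in 1, each column has $|m|^2\approx\frac12$. Dividing $m_im_j\approx0$ by the coordinate $m_i$ of largest modulus gives $m_j\approx0$ for $j\ne i$, and so $m_i^2\approx\frac12$. We call $i$ the *label* of the column. The rows of $U$ are unit vectors, so every label occurs exactly twice.

For each $i\le2k$, pick one column $(m,z,z')$ with label $i$. By the forms in 3, $z'\approx z$, and $(\mathrm L_i)$ holds up to $O^*(\eta)$. Thus $|z|^2\approx\frac14$. The forms in 2 give $4R^2h^2\approx1$ and $\xi_s^2\approx h\zeta_s$. Put $\hat z_i=z/h=O^*(1)$, and define $\hat x$ by reading the unknowns of group $i$ from $\xi(\hat z_i)$.

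Columns with different labels are orthogonal, and their $m$-parts have inner product $\approx0$. Hence
$$0\approx\langle\hat z_i,\hat z_{k+j}\rangle\approx1+r_i(\hat z_{k+j})+y_{ij}(\hat x).$$
Inserting this into the last condition of $(\mathrm L_{k+j})$ gives $p_\kappa(\hat x)\approx0$ for all $\kappa$.

Finally, let $(\tilde m,\tilde z,\tilde z')$ be the other column with label $i$. Orthogonality and $|\langle m,\tilde m\rangle|\approx\frac12$ give $|\langle z,\tilde z\rangle|\approx\frac14$. Therefore $\tilde z=\pm z+O^*(\eta^{1/2})$. It follows that $\Psi(U)=\hat x+O^*(\eta^{1/2})$, which proves the claim. ∎

## Appendix B. Proof of Proposition 5.2

A *matrix program* is a sequence of $D\times D$ matrices $X_1,\dots,X_P$. The first is the input. Each further $X_k$ is an integer constant, or the sum or product of earlier matrices $X_{k'}$ and $X_{k''}$.

**Lemma B.1.** From a standard system one can compute in polynomial time a matrix program with
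$$D\le\sqrt n\,2^{O(\sqrt{\log n})},\qquad P\le2^{O(\sqrt{\log n})},$$
such that $X_P=0$ exactly if $\nu$ designated entries of $X_1$ solve the system. For inputs with entries in $[-5,5]$, all entries of all $X_k$ are $O(D)$.

*Proof.* Let $r\ge5$ be minimal such that $b=2^{r^2-4r}$ satisfies $b^2\ge n$. Put $M=2^r$ and $D=M^r$, and index rows and columns by $\mathbb Z_M^r$. Then $r=O(\sqrt{\log n})$ and $D\le2^{6r}\sqrt n$.

The $D/2^r$ points of $\{0,\dots,M/2-1\}^r$ lie on at most $rM^2\le2^{3r}$ spheres around the origin. Following Behrend, choose a set $\Sigma$ of $b$ points on one sphere. If $s_1+s_2=2s$ holds in $\mathbb Z_M^r$ for points of $\Sigma$, it holds in $\mathbb Z^r$, and strict convexity gives $s_1=s_2=s$. We call a matrix supported on $\Sigma\times\Sigma$ an *array*.

*Entrywise products.* Let $\mathsf S$ move the entry at $(i,j)$ to $(i,i+j)$, and let $\mathsf S'$ move it to $(i+j,j)$. The map $\mathsf S$ is a composition of $r$ maps
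$$X\mapsto\sum_{t\in\mathbb Z_M}E_tXC^t,$$
one for each coordinate. Here $E_t$ selects the rows in which this coordinate equals $t$, and $C$ shifts the same coordinate of the column index. So $\mathsf S$ takes $O(rM)$ steps, and the same holds for $\mathsf S^{-1}$ and $\mathsf S'$.

For arrays $X,Y$ and $s\in\Sigma$, we have
$$\big((\mathsf SX)(\mathsf S\mathsf S'Y)\big)_{i,\,i+2s}=\sum_{\substack{s_1,s_2\in\Sigma\\ s_1+s_2=2s}}X_{i,s_1}Y_{i+s_1-s_2,\,s_2}=X_{i,s}Y_{i,s}.$$
Apply $\mathsf S^{-1}$. Then use a right multiplication that moves column $2s$ to column $s$ for $s\in\Sigma$ and deletes all other columns. This yields the entrywise product $X\circ Y$ in $O(rM)$ steps.

*Permutations.* Identify $\Sigma$ with $\{0,1\}^{\log_2b}$, so that a position in an array has $k=2\log_2b$ bits. By Beneš [5], every permutation of $\{0,1\}^k$ is an efficiently computable composition of $2k-1$ layers, each exchanging some of the pairs that differ in one fixed bit. A layer has the form
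$$X\mapsto F\circ X+F'\circ X^\flat$$
with constant $0/1$ arrays $F,F'$. Here $X^\flat$ arises by flipping that bit everywhere, which is one left or right multiplication. Hence any permutation of the entries of an array takes $O(r^3M)$ steps.

*Evaluation.* Assign distinct array positions to the unknowns, and likewise to the equations. Their incidence graph is bipartite with degrees at most five, so it splits into five matchings. Extend these to permutations $\varpi_1,\dots,\varpi_5$ of the positions. Let $X$ be the restriction of the input to $\Sigma\times\Sigma$. With suitable coefficient arrays, the array of all $p_\kappa(x)$ is
$$C_0+\sum_{t=1}^5\varpi_t(A_t\circ X+B_t\circ X\circ X).$$
This takes $O(r^3M)$ steps. For bounded inputs, all arrays and their sheared versions have bounded entries, and their matrix products have entries $O(D)$. ∎

*Proof of Proposition 5.2.* Let $q=PD$, and regard $q\times q$ matrices as having $P\times P$ blocks. Put $k'=k''=1$ for the input and for constant steps. We use the following fixed matrices:

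- $\Delta=\operatorname{diag}(1,\dots,P)\otimes I_D$.
- $\Pi'$ and $\Pi''$, with identity blocks at $(k,k')$ and $(k,k'')$, respectively, and zeros elsewhere.
- The projections $E_{\rm in},E_\times,E_+,E_{\rm out}$ onto the blocks of the input, the product steps, the sum steps and the last step.
- The block diagonal matrix $C_1$ holding the constants.

For unknown $q\times q$ matrices $X,X',X'',Y',Y'',V$, consider the nine equations
$$Y'^T=X',\qquad Y'^T\Delta=\Delta X',\qquad Y'^T\Pi'=\Pi'X,$$
$$Y''^T=X'',\qquad Y''^T\Delta=\Delta X'',\qquad Y''^T\Pi''=\Pi''X,$$
$$(I-E_{\rm in})X=Y'^TE_\times X''+E_+(X'+X'')+C_1,\qquad E_{\rm out}X=0,$$
$$X^TX+X'^TX'+X''^TX''+Y'^TY'+Y''^TY''+V^TV=R^2I,$$
where $R$ is a sufficiently large fixed integer multiple of $D^2$.

The first six equations force $X'$ and $X''$ to be block diagonal, with $X'_{kk}=X_{k'k'}$ and $X''_{kk}=X_{k''k''}$. By the next two, the diagonal blocks of $X$ form a run of the program with output zero. So the designated entries of $X_{11}$ solve the system.

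Conversely, a solution of the system gives such a run, and hence block diagonal matrices satisfying the first eight equations. Their spectral norms are $O(D^2)$ by Lemma B.1. The last equation can then be solved for $V$ by a matrix square root.

Stack $I,X,X',X'',Y',Y'',V$ into a matrix $Z\in\mathbb R^{7q\times q}$. Each of the nine equations has the form $Z^TQ_lZ=0$ with an integer matrix $Q_l$. Thus it says that the range of $Z$ is isotropic for $Q_l$. For the last equation, $Q_9=\operatorname{diag}(-R^2I_q,I_{6q})$.

On any subspace isotropic for $Q_9$, the projection onto the first $q$ coordinates is injective. Its dimension is therefore at most $q$. In the case of equality, it is the range of a unique matrix $Z$ with top block $I$. The entries of this matrix lie in any field over which the subspace is defined. ∎

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *J. ACM* 69, 2022.

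[2] F. A. Ba, O. Melnyk, C. Wald, G. Steidl. Sparse additive function decompositions facing basis transforms. arXiv:2403.15563, 2024.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

[4] X. Bei, S. Chen, J. Guan, Y. Qiao, X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.* 50, 2021.

[5] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[6] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *J. ACM* 64, 2017.

[7] L.-A. Gottlieb, T. Neylon. Matrix sparsification and the sparse null space problem. arXiv:1008.1498, 2010.

[8] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

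[9] G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23, 2013.

[10] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.

[11] Ł. Kowalik, A. Socała. Tight lower bounds for list edge coloring. *SWAT*, 2018.

[12] K. Kurdyka, S. Spodzieja. Separation of real algebraic sets and the Łojasiewicz exponent. *Proc. Amer. Math. Soc.* 142, 2014.

[13] Z. Lai, L.-H. Lim, K. Ye. Grassmannian optimization is NP-hard. Preprint, 2024.

[14] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[15] M. Reineke. Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory* 16, 2013.

[16] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

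[17] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[18] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

[19] A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. *IEEE Signal Process. Lett.* 22, 2015.
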